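# Sharp Bounds on Linearized Training Fluctuations for Test-time Uncertainty Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The out-of-distribution detector TULiP rests on a bound for the change in a test prediction when a linearized network is perturbed and then trained further. The constant in that bound is exponential in the training time, and the computable form of the bound needs a closeness assumption on the test point. We determine the best possible constant, up to a universal factor, for every training time, perturbation size, convergence error, amount of non-convexity and kernel condition number. Under the original hypotheses, the optimal exponent is one quarter of the Grönwall exponent. For convex losses the constant grows only as the square root of time. We also remove the closeness assumption. The matching lower bounds use scalar outputs and ten training points.

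## 1 Introduction

A deployed neural network should recognize inputs about which its training data say little. One way to find such inputs is to ask how much a prediction would change had training taken a slightly different course. Retraining is expensive, so one wants a bound on this change that can be evaluated on a single trained model.

Zhang, Wu, Wada and Kanamori [1] obtained such a bound in the lazy regime and built the detector TULiP on it. They perturb the network function by at most $\alpha$ and train both copies for a further time $\Delta T$. If the copies then agree to within $\beta$ on the training set $X$, their main theorem gives

$$\|f_T(z)-\hat f_T(z)\|\le C\min_{x\in X}\|\nabla_\theta f(z)-\nabla_\theta f(x)\|_{\mathrm F}+2\alpha+\beta. \tag{1}$$

Their constant $C$ comes from Grönwall's inequality and is exponential in $\Delta T$ for every loss. To replace the distance in Eq. 1 by a computable score, they also assume that $z$ is close to $X$. That assumption is awkward for a method meant to detect unfamiliar inputs.

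This paper makes three contributions.

1. We prove Eq. 1 with a smaller explicit constant $C_*$ and a smaller distance, under no additional hypothesis. The computable bound follows for every test point.
2. We show that $C_*$ is optimal up to a universal factor, for all values of the parameters.
3. We give bounds that need no convergence assumption when the loss is convex. For cross-entropy, the bound is independent of the training time.

Sec. 2 reviews earlier work, Sec. 3 states the results, and Sec. 4 relates them to the TULiP algorithm. Full proofs are in Appendix A.

## 2 Related Works

**Uncertainty in the Lazy Regime.** For the square loss, linearized training can be solved in closed form [2,3], which yields formulas for ensemble variance [4,5]. Plenk et al. [6] characterize the limiting predictor for cross-entropy with regularization or full-support targets. Distances to the span of the training gradients are familiar from Gaussian process regression, see for example [7]. To our knowledge, Theorem 1 of [1] is the best previous bound of the form of Eq. 1 for general smooth losses, and no matching lower bound was known.

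**Stability of Gradient Methods.** Suppose the loss has curvature in $[-m,L]$ and the kernel has top eigenvalue $\lambda$. Standard stability arguments give the expansion rate $L\lambda$ [8], which Richards and Rabbat [9] refine to the most negative curvature, here $m\lambda$. These estimates only run forward in time. We also use the agreement at the final time, and find that the exact rate in Eq. 1 is $mL\lambda/(2(m+L))$. Our forward estimate uses the usual sector inequality for gradients [10]. Its convex case is the energy argument behind the duality lemma of Pierre and Schmitt [11].

**Successive Projections.** Projections onto finitely many affine subspaces, applied in any order, have bounded orbits. This is due to Aharoni, Duchet and Wajnryb [12], with explicit bounds by Meshulam [13] and recent extensions in [14,15]. Our time-uniform bound is a continuous-time form of that principle, and there we claim only the application.

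## 3 Theoretical Framework

### 3.1 Preliminaries: The Linearized Flow

The network $f(\cdot;\theta):\mathbb R^d\to\mathbb R^o$ is affine in $\theta$. Its Jacobian is $J_x:=\nabla_\theta f(x)$ and its tangent kernel is $\Theta(z,x):=J_zJ_x^\top$. We write $\mathbb E_x$ for the average over the $N$ points of $X$, and $\ell'(f(x))$ for the gradient of the twice-differentiable loss $\ell(\cdot;y(x))$ at $f(x)$. Training with learning rate $\eta$ means

$$\partial_t\theta_t=-\eta\,\mathbb E_x[J_x^\top\ell'(f_t(x))],\qquad \partial_tf_t(z)=-\eta\,\mathbb E_x[\Theta(z,x)\ell'(f_t(x))]. \tag{2}$$

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|v\|_X:=(\mathbb E_x\|v(x)\|^2)^{1/2}$. Let $\lambda>0$ be the largest eigenvalue of $\mathbb E_x[J_x^\top J_x]$. Let $\kappa\in[1,\infty]$ be such that all its nonzero eigenvalues are at least $\lambda/\kappa$. The choice $\kappa=\infty$ is always allowed.

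### 3.2 Modeling the Fluctuation

Following [1], set $\hat f_{t_s}=f_{t_s}+\Delta f$ at time $t_s=T-\Delta T$, and let $\hat f$ follow the function-space flow in Eq. 2. Subtracting the two flows gives

$$\hat f_T(z)-f_T(z)=\Delta f(z)+J_zw,\qquad w:=-\eta\int_{t_s}^T\mathbb E_x\big[J_x^\top\big(\ell'(\hat f_t(x))-\ell'(f_t(x))\big)\big]dt. \tag{3}$$

The main task is therefore to bound $\|w\|$.

### 3.3 Bounding the Fluctuation

We number the assumptions as in [1], and take $L,\alpha,\beta>0$.

- **A1 (Boundedness).** The outputs, the Jacobians, $\ell$ and $\ell'$ are bounded during training.
- **A2 (Smoothness).** For $x\in X$, we have $-mI\preceq\nabla^2\ell(\cdot;y(x))\preceq LI$, where $0\le m\le L$.
- **A3 (Perturbation).** $\|\Delta f(z)\|\le\alpha$ for every $z$.
- **A4 (Convergence).** $\|f_T(x)-\hat f_T(x)\|\le\beta$ for every $x\in X$.
- **A5 (Closeness).** $\min_x\|J_z-J_x\|_{\mathrm F}^2\le\operatorname{Tr}\big(\Theta(z,z)+\mathbb E_x\Theta(x,x)-2\mathbb E_x|\Theta(z,x)|\big)$, where $|A|:=(A^\top A)^{1/2}$.

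The smoothness assumption of [1] is exactly A2 with $m=L$. Convex losses have $m=0$.

Under A1–A4, Theorem 1 of [1] states Eq. 1 with

$$C_0=\frac{\alpha\eta\|J_x\|_X}{\lambda_{\max}}\big(e^{L\lambda_{\max}\Delta T}-1\big),\qquad \lambda_{\max}:=\frac1{\sqrt N}\Big\|\big(\|\Theta(x_i,x_j)\|\big)_{i,j}\Big\|.$$

Under A5, it then replaces the squared distance by

$$\operatorname{Tr}\big(\Theta(z,z)+\mathbb E_x\Theta(x,x)\big)-2K\|J_z(\theta_T-\theta_{t_s})\| \tag{4}$$

for a constant $K$.

To state our result, put $r:=m/L$ and $\tau:=\eta L\lambda\Delta T$, and define

$$Q:=\int_0^\tau\min\{\alpha e^{rt},\beta e^{\tau-t}\}\,dt,\qquad R:=\alpha+\min\{\beta,\alpha e^{r\tau}\},$$

$$B:=\min\{Q^2,\;QR,\;\kappa(\alpha+\beta)^2\},\qquad C_*:=\sqrt{B/\lambda}. \tag{5}$$

We measure the distance from $z$ to the training set by

$$\operatorname{dist}(z):=\inf\big\{\|J_z-\mathbb E_x[A_xJ_x]\|:\ A_x\in\mathbb R^{o\times o},\ \mathbb E_x\|A_x\|\le1\big\}.$$

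Finally, let $b(x):=-\eta\int_{t_s}^T\ell'(f_t(x))\,dt$.

**Theorem 1.** *Under A2–A4, we have $\|w\|\le C_*$, and every test point $z$ satisfies*

$$\|f_T(z)-\hat f_T(z)\|\le C_*\operatorname{dist}(z)+2\alpha+\beta. \tag{6}$$

*Moreover $\operatorname{dist}(z)\le\min_x\|J_z-J_x\|_{\mathrm F}$, and for every $K\ge0$ with $K\|b\|_X\le1$,*

$$\operatorname{dist}(z)^2\le\operatorname{Tr}\Theta(z,z)+\lambda-2K\|J_z(\theta_T-\theta_{t_s})\|. \tag{7}$$

*Proof.* The accumulated difference of loss gradients is bounded forward from $t_s$ by a Lyapunov function, and backward from $T$ by A4. Together these give $Q$. The quantity $\lambda\|w\|^2$ is the inner product of that accumulated difference with the net change of $\hat f-f$ on $X$, which is at most $\alpha+\beta$. Eq. 7 follows from a rank-one choice of $A_x$. See Sec. A.2 for the full argument. ∎

Theorem 1 strengthens both parts of the theorem in [1].

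*The constant.* We have $\lambda\le\|J_x\|_X^2$, $\lambda\le\lambda_{\max}/\sqrt N$ and $Q\le\alpha(e^\tau-1)$. Hence $C_*\le C_0$ when $\eta=1$, to which any learning rate reduces by rescaling time. For $m=L$, integrating over the whole real line gives $Q\le2\sqrt{\alpha\beta}\,e^{\tau/2}$. So under the original hypotheses,

$$C_*\le\Big(\frac{2(\alpha+\beta)\sqrt{\alpha\beta}}{\lambda}\Big)^{1/2}e^{\eta L\lambda\Delta T/4}.$$

*The computable bound.* Since $\lambda\le\operatorname{Tr}\mathbb E_x\Theta(x,x)$, the right side of Eq. 7 is at most Eq. 4. The value $K=1/\max_x\|b(x)\|$ produced by the proof in [1] is admissible. Assumption A5 is not used, and it can fail: take $X=\{x\}$ and $J_z=-J_x\ne0$.

**Network Ensemble.** If $\Delta f$ is random and A3 and A4 hold almost surely, then $\operatorname{Tr}\operatorname{Var}[\hat f_T(z)]$ is at most the square of the right side of Eq. 6.

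### 3.4 Optimality of the Bound

**Theorem 2.** *Fix any $\alpha,\beta,\eta,L,\lambda,\Delta T>0$, $m\in[0,L]$ and $\kappa\in[1,\infty]$. There is a linearized model with scalar output, four parameters and ten training points that satisfies A1–A4 with these values and has $\|w\|\ge10^{-6}C_*$.*

*For every $\delta\ge0$, one can add a test point $z$ with $\min_x\|J_z-J_x\|_{\mathrm F}=\delta$ and*

$$|f_T(z)-\hat f_T(z)|\ge10^{-6}C_*\,\delta.$$

*Proof.* The loss first amplifies the perturbation along a top eigenvector of the kernel. It then transfers the result to an eigenvector with small eigenvalue, where a large parameter difference barely affects the training outputs. Finally it damps the top component so that A4 holds. Sec. A.3 gives the construction. ∎

**Corollary 1.** *Let $C_{\mathrm{opt}}$ be the least constant for which Eq. 1 holds for all models with the given parameters. Then*

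$$10^{-6}C_*\le C_{\mathrm{opt}}\le C_*.$$

*If $\kappa=\infty$ and $\Delta T\to\infty$ with the other parameters fixed, then*

$$C_{\mathrm{opt}}\asymp\exp\Big(\frac{mL}{2(m+L)}\,\eta\lambda\Delta T\Big)\quad(m>0),\qquad C_{\mathrm{opt}}\asymp\sqrt{\Delta T}\quad(m=0).$$

*Proof.* The first claim follows from Theorem 1 and from Theorem 2 with $\delta\to\infty$. For $r>0$ and large $\tau$,

$$Q=(1+1/r)\,\alpha^{1/(1+r)}\beta^{r/(1+r)}e^{r\tau/(1+r)}-\alpha/r-\beta.$$

For $r=0$, we have $Q=\alpha\tau+O(1)$. Since $\alpha\le R\le\alpha+\beta$, in both cases $B=QR\asymp Q$ for large $\tau$. ∎

In particular, the factor $1/4$ in the exponent cannot be reduced under the hypotheses of [1]. By the third term of Eq. 5, this growth requires an ill-conditioned kernel.

### 3.5 Removing the Convergence Assumption

A small cross-entropy loss does not force two networks to have similar logits, so A4 is not automatic in classification. For convex losses it can be dropped.

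**Proposition 1.** *Assume A3, and A2 with $m=0$.*

*(a) For every $z$,*
$$\|f_T(z)-\hat f_T(z)\|\le\alpha\big(1+\sqrt{\eta L\Delta T/2}\;\|J_z\|\big).$$

*(b) Suppose that $\ell$ is the softmax cross-entropy, or that $o=1$. There is an explicit $\chi<\infty$, depending only on the training Jacobians, such that for all $T$ and $z$,*
$$\|f_T(z)-\hat f_T(z)\|\le\alpha(1+\chi\|J_z\|).$$

*(c) The conclusion of (b) fails for some smooth convex loss with $o=2$.*

*Proof.* See Sec. A.4. ∎

Part (b) needs no regularization, no condition on the labels and no invertibility of the Gram matrix. Applied to $z\in X$, it proves A4 with $\beta$ proportional to $\alpha$, uniformly in time.

## 4 Consequences for Implementation

TULiP uses weight perturbations to estimate $\operatorname{Tr}\Theta(z,z)$ and $\|J_z(\theta_T-\theta_{t_s})\|$. These are the only terms of Eq. 7 that depend on $z$. Within the linearized model, the quantity that TULiP estimates therefore bounds the fluctuation at every input, however far it is from the data. The offset $\operatorname{Tr}\mathbb E_x\Theta(x,x)$, which is the sum of all eigenvalues of $\mathbb E_x[J_x^\top J_x]$, may also be replaced by the largest one.

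## 5 Conclusion

We determined the worst-case constant in the TULiP fluctuation bound up to a universal factor, and removed the closeness assumption.

Some limitations remain. We have not optimized the factor $10^{-6}$ or the additive term $2\alpha+\beta$. The lower bound uses designed losses and Jacobians, so a particular architecture may fluctuate much less. Our value of $\chi$ is exponential in the rank of the training Jacobians. All results concern gradient flow with a fixed kernel, and we make no empirical claims.

## References

1. Zhang, Y., Wu, D., Wada, Y., Kanamori, T.: TULiP: Test-time uncertainty estimation via linearization and weight perturbation. arXiv:2505.16923 (2025)
2. Jacot, A., Gabriel, F., Hongler, C.: Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS (2018)
3. Lee, J., et al.: Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS (2019)
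4. He, B., Lakshminarayanan, B., Teh, Y.W.: Bayesian deep ensembles via the neural tangent kernel. NeurIPS (2020)
5. Kobayashi, S., Vilimelis Aceituno, P., von Oswald, J.: Disentangling the predictive variance of deep ensembles through the neural tangent kernel. NeurIPS (2022)
6. Plenk, J., Calvo-Ordoñez, S., Cartea, Á., Gal, Y., van der Wilk, M., Ciosek, K.: The neural tangent kernel for classification. arXiv:2605.17606 (2026)
7. Ananth, P., Yue, S.: AdaptNTK: Adaptive uncertainty quantification and active learning for neural network potentials. arXiv:2609.00488 (2026)
8. Hardt, M., Recht, B., Singer, Y.: Train faster, generalize better: Stability of stochastic gradient descent. ICML (2016)
9. Richards, D., Rabbat, M.: Learning with gradient descent and weakly convex losses. arXiv:2101.04968 (2021)
10. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016)
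11. Pierre, M., Schmitt, D.: Blowup in reaction-diffusion systems with dissipation of mass. SIAM J. Math. Anal. 28 (1997)
12. Aharoni, R., Duchet, P., Wajnryb, B.: Successive projections on hyperplanes. J. Math. Anal. Appl. 103, 134–138 (1984)
13. Meshulam, R.: On products of contractions. Discrete Math. 154 (1996)
14. Bauschke, H.H., Tung, T.T.: Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544 (2026)
15. Reem, D., Censor, Y.: On the boundedness of infinite products of relaxed projections: Perturbations resilience and dynamic string-averaging. arXiv:2607.25797 (2026)

## A Proofs

### A.1 Basic Notations

Equip the maps $X\to\mathbb R^o$ with the inner product $\langle u,v\rangle=\mathbb E_x[u(x)^\top v(x)]$. For such maps we abbreviate $\|\cdot\|_X$ to $\|\cdot\|$. Let $(\mathcal Jw)(x)=J_xw$, so that $\mathcal J^*v=\mathbb E_x[J_x^\top v(x)]$. The operator $M:=\mathcal J\mathcal J^*/\lambda$ is self-adjoint, with spectrum in $\{0\}\cup[1/\kappa,1]$.

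Replace $t$ by $\eta L\lambda(t-t_s)$, which runs over $[0,\tau]$. On $X$, define

$$u_t:=\hat f_t-f_t,\qquad g_t:=\frac{\ell'(\hat f_t)-\ell'(f_t)}L,\qquad c_t:=-\int_0^tg_{t'}\,dt',\qquad W_t:=\langle c_t,Mc_t\rangle.$$

Eqs. 2 and 3 become

$$u_t=u_0+Mc_t,\qquad w=\mathcal J^*c_\tau/\lambda,\qquad \lambda\|w\|^2=W_\tau. \tag{8}$$

Averaging the Hessian along the segment from $f_t(x)$ to $\hat f_t(x)$ gives $g_t=H_tu_t$, where $H_t$ is self-adjoint and $-rI\preceq H_t\preceq I$. Since $r\le1$ and $(H_t+rI)(I-H_t)\succeq0$,

$$\|g\|\le\|u\|,\qquad \|g\|^2\le(1-r)\langle g,u\rangle+r\|u\|^2. \tag{9}$$

Put $\mathcal E(t):=\int_0^te^{rt'}dt'$. Let $s$ be the point of $[0,\tau]$ nearest to $(\tau+\log(\beta/\alpha))/(1+r)$. The minimum defining $Q$ is attained by its first term before $s$ and by its second term after $s$. Hence

$$Q=\alpha\mathcal E(s)+\beta(e^{\tau-s}-1). \tag{10}$$

### A.2 Proof of Theorem 1

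**Lemma 1.** *If $\|u_0\|\le\alpha$, then $q_t:=\int_0^t\|g_{t'}\|\,dt'\le\alpha\mathcal E(t)$ and $W_t\le\alpha^2\mathcal E(2t)$.*

*Proof.* We may assume $r>0$. If A2 holds with $r=0$, it holds with every $r\in(0,1]$, and we let $r\downarrow0$.

Let $\Phi:=\langle u_0,c\rangle+W/2$, so that $\dot\Phi=-\langle u,g\rangle$. We have $\|Mc\|^2\le W\le\|c\|^2\le q^2$. Eq. 8 therefore gives two bounds:

$$\|u\|^2\le\alpha^2+2\langle u_0,Mc\rangle+W=\alpha^2+2\Phi-2\langle u_0,(I-M)c\rangle\le\alpha^2+2\alpha q+2\Phi,$$

$$\|u\|^2\le\alpha^2+2\alpha q+q^2.$$

Define

$$\zeta:=\alpha+rq,\qquad V:=2\zeta^2+(1-r)(2r\Phi-\alpha^2).$$

Average the two bounds with weights $1-r$ and $r$, and multiply by $r$. This gives

$$r\|u\|^2\le r\alpha^2+2r\alpha q+r^2q^2+2r(1-r)\Phi=V-\zeta^2.$$

Using $2\zeta\|g\|\le\zeta^2+\|g\|^2$ and then Eq. 9,

$$\dot V=4r\zeta\|g\|-2r(1-r)\langle u,g\rangle\le2r\big(\zeta^2+r\|u\|^2\big)\le2rV.$$

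Since $V_0=(1+r)\alpha^2$, we obtain $V_t\le(1+r)\alpha^2e^{2rt}$.

On the other hand, $2\Phi\ge W-2\alpha q$ and $\alpha^2+2r\alpha q=\zeta^2-r^2q^2$. Therefore

$$V\ge(1+r)\zeta^2+(1-r)(rW+r^2q^2).$$

Dropping the last term gives $\zeta\le\alpha e^{rt}$, which is the first claim. Substituting instead $q^2\ge W$ and $\zeta^2\ge\alpha^2+r^2W$ gives $V\ge(1+r)(\alpha^2+rW)$, which yields the second. ∎

**The bound on $w$.** By Eqs. 8 and 9, $\|\dot u\|\le\|u\|$. Grönwall's inequality, run backward from $\|u_\tau\|\le\beta$, gives $\|g_t\|\le\|u_t\|\le\beta e^{\tau-t}$. Use this on $[s,\tau]$ and Lemma 1 on $[0,s]$. By Eq. 10, $\|c_\tau\|\le Q$.

Since $Mc_\tau=u_\tau-u_0$ has norm at most $\alpha+\beta$, we get

$$W_\tau\le Q^2,\qquad W_\tau\le Q(\alpha+\beta).$$

If $\kappa<\infty$, then $M\preceq\kappa M^2$, so also $W_\tau\le\kappa(\alpha+\beta)^2$.

It remains to show $W_\tau\le QR$. If $\beta\le\alpha e^{r\tau}$, then $R=\alpha+\beta$ and this is already proved. Otherwise $s=\tau$ and $Q=\alpha\mathcal E(\tau)$, and Lemma 1 gives

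$$W_\tau\le\alpha^2\mathcal E(2\tau)=\alpha\mathcal E(\tau)\cdot\alpha(1+e^{r\tau})=QR.$$

Thus $W_\tau\le B$, that is, $\|w\|\le C_*$.

**Proof of Equation 6.** For any matrices $A_x$, Eq. 3 gives

$$\hat f_T(z)-f_T(z)=\Delta f(z)+\big(J_z-\mathbb E_x[A_xJ_x]\big)w+\mathbb E_x\big[A_x(u_\tau(x)-u_0(x))\big].$$

If $\mathbb E_x\|A_x\|\le1$, the first and last terms have norms at most $\alpha$ and $\alpha+\beta$. Taking the infimum over $(A_x)$ proves Eq. 6. Choosing $A_x=NI$ at one training point and $A_x=0$ elsewhere shows that $\operatorname{dist}(z)\le\min_x\|J_z-J_x\|_{\mathrm F}$.

**Proof of Equation 7.** Let $\vartheta:=\theta_T-\theta_{t_s}=\mathcal J^*b$. Then $K^2\|\vartheta\|^2\le K^2\lambda\|b\|_X^2\le\lambda$. Pick a unit vector $e$ with $e^\top J_z\vartheta=\|J_z\vartheta\|$, and set $A_x:=Ke\,b(x)^\top$. Then $\mathbb E_x\|A_x\|\le K\|b\|_X\le1$ and $\mathbb E_x[A_xJ_x]=Ke\vartheta^\top$. Hence

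$$\operatorname{dist}(z)^2\le\|J_z-Ke\vartheta^\top\|_{\mathrm F}^2=\operatorname{Tr}\Theta(z,z)-2K\|J_z\vartheta\|+K^2\|\vartheta\|^2,$$

and Eq. 7 follows. ∎

### A.3 Proof of Theorem 2

We first solve a control problem in three dimensions, and then realize its solution by a training problem.

For $k\in(0,1]$, let $M=\operatorname{diag}(1,k,0)$ and consider

$$\dot\xi=-MH(t)\xi,\qquad 0\le t\le\tau. \tag{11}$$

A *schedule* is a piecewise constant $H$ whose values are of the form $hI$ with $h\in[-r,1]$, or $\frac14v_1v_1^\top$, or $\frac14v_2v_2^\top$. Here $v_1,v_2$ are fixed vectors with $\|v_i\|^2\le2$. The *gain* of a solution is

$$\mathcal W:=(\xi_1(\tau)-\xi_1(0))^2+(\xi_2(\tau)-\xi_2(0))^2/k.$$

**Lemma 2.** *There are $k\in(0,1]$ with $k\ge1/\kappa$, a schedule, and a solution of Eq. 11 such that $\|\xi(0)\|\le\alpha$, $\|\xi(\tau)\|\le2\beta$ and $\mathcal W\ge10^{-9}B$.*

*Proof.* We use three kinds of phase.

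- *Growth* is $H=-rI$. In time $t$ it multiplies the coordinates by $e^{rt}$, $e^{krt}$ and $1$.
- *Decay* is $H=I$. In time $t$ it multiplies them by $e^{-t}$, $e^{-kt}$ and $1$.
- A *$v$-phase* is $H=\frac14vv^\top$. Let $\mu:=\langle v,Mv\rangle$. Then $\langle v,\xi\rangle$ decays at rate $\mu/4$, so in time $t$ the phase acts by

$$\xi\mapsto\xi-\gamma\,\frac{\langle v,\xi\rangle}{\mu}\,Mv,\qquad\gamma=1-e^{-\mu t/4}. \tag{12}$$

The *basic solution* has $k=1$, starts at $(\alpha',0,0)$ with $\alpha':=\min\{\alpha,\beta e^\tau\}$, and decays throughout. It meets both norm constraints and has gain $\alpha'^2(1-e^{-\tau})^2$.

**Case 1: $s\le3$.** We claim that the integrand of $Q$ is at most $\alpha'e^{2s-t}$. If $s=0$, it equals $\alpha'e^{-t}$. If $s>0$, then $\alpha'=\alpha$, and the integrand equals $\alpha e^{rt}$ for $t\le s$ and $\alpha e^{rs+s-t}$ for $t>s$. This proves the claim. Thus $Q\le e^6\alpha'(1-e^{-\tau})$, and the basic solution has $\mathcal W\ge e^{-12}Q^2\ge10^{-9}B$.

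**Preparation for $s>3$.** With the convention $1/0=\infty$, put

$$D:=\min\{s/3,1/r\}\ge1,\qquad G:=e^{r(s-3D)}\ge1.$$

Then $e^{rs}\le e^3G$ and $\mathcal E(s)\le3De^{rs}$. Also $\alpha e^{rs}\le\beta e^{\tau-s}$, with equality if $s<\tau$. It follows that $Q\le4D\alpha e^{rs}$ and $R\le2\alpha e^{rs}$. Since $\sqrt D\le e^D$, we obtain

$$Q\le81\alpha DG,\qquad R\le41\alpha G,\qquad \alpha G\sqrt D\,e^{-(\tau-s+D)}\le\beta. \tag{13}$$

Each schedule below consists of a $v_1$-phase of length at most $D$, growth for at most $s-3D$, a $v_2$-phase of length at most $D$, and decay. So a time of at least $\tau-s+D$ is available for the decay. Unused time is filled with $H=0$.

**Case 2: $s>3$ and $\beta<\alpha$.** Let $\Lambda:=\min\{DG,200\kappa\}$. Since $R\le2\alpha$, Eq. 13 gives

$$B\le\min\{162\alpha^2DG,\,4\kappa\alpha^2\}\le162\alpha^2\Lambda.$$

If $\Lambda\le3000$, the basic solution has gain at least $0.9\alpha^2$, which suffices.

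Otherwise choose $D'\in[1,D]$ and $G'\in[1,G]$ with $D'G'=\Lambda$. Set

$$k=200/\Lambda,\qquad\sigma=D'^{-1/2},\qquad v_1=(-\sigma,1,0),\qquad v_2=(\sigma,1,0).$$

Then $1/\kappa\le k\le1$, and both vectors have $\mu=\sigma^2+k$. A phase of length $D'$ has $\gamma=1-e^{-(1+kD')/4}>0.22$.

Start at $(0,\alpha,0)$, run the $v_1$-phase for time $D'$, and grow until the first coordinate has been multiplied by $G'$. By Eq. 12, the state is

$$\alpha\big(G'\gamma\sigma/\mu,\ \ G'^k(1-\gamma k/\mu),\ \ 0\big).$$

Its first two coordinates are positive, and the first is at most $\alpha G\sqrt D$. A full $v_2$-phase of length $D'$ would end with

$$\xi_2=\alpha\Big[G'^k\Big(1-\frac{\gamma k}\mu\Big)^2-\frac{G'\gamma^2k\sigma^2}{\mu^2}\Big]=\frac{\alpha\sigma^4}{\mu^2}\Big[G'^k\big(1+kD'e^{-(1+kD')/4}\big)^2-200\gamma^2\Big].$$

Because $\Lambda>3000$, we have $G'^k\le\Lambda^{200/\Lambda}<2$. Also $xe^{-(1+x)/4}\le4e^{-5/4}<1.15$ for $x\ge0$. The last bracket is therefore less than $2(2.15)^2-200(0.22)^2<0$.

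So we can stop the $v_2$-phase at the moment when $\xi_2=0$. During this phase $\xi_1$ decreases and $\langle v_2,\xi\rangle$ stays positive. At the stopping time, therefore, $0<\xi_1\le\alpha G\sqrt D$. Now decay until time $\tau$. Eq. 13 gives $\|\xi(\tau)\|\le\beta$, and

$$\mathcal W\ge\alpha^2/k=\alpha^2\Lambda/200\ge10^{-9}B.$$

**Case 3: $s>3$ and $\beta\ge\alpha$.** Let $\gamma_0:=1-e^{-1/4}>1/5$. We choose $k$ at the end.

Start at $(0,0,\alpha)$. Run the $v_1$-phase with $v_1=(-D^{-1/2},0,1)$ for time $D$, and then grow for time $s-3D$. The state becomes $(P,0,\alpha)$, where $P:=\gamma_0\alpha G\sqrt D$.

Put $\sigma_k^2:=\max\{k,1/D\}\le1$ and $v_2=(\sigma_k,1,0)$. Run the $v_2$-phase for time $1/(\sigma_k^2+k)\le D$. By Eq. 12, we now have $0<\xi_1\le P$ and $\xi_2=-\psi(k)$, where

$$\psi(k):=\frac{\gamma_0Pk\sigma_k}{\sigma_k^2+k}\ge\frac{Pk}{10\sigma_k}\ge\frac{Pk}{10}. \tag{14}$$

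Let $\phi:=\max\{\beta,\psi(k)\}$, and decay for time $\max\{0,\log(P/\phi)\}$. By Eq. 13 this much time is available. Afterwards every coordinate has absolute value at most $\phi$. The decay multiplies $\xi_2$ by

$$\min\{1,(\phi/P)^k\}\ge(k/10)^k\ge1/10,$$

since $(k/10)^k$ is decreasing on $(0,1]$. Multiply the whole solution by $\beta/\phi\le1$. Both norm constraints then hold, and

$$\mathcal W\ge\frac{\min\{\beta,\psi(k)\}^2}{100k}.$$

If $\kappa<\infty$ and $\psi(1/\kappa)\ge\beta$, take $k=1/\kappa$. Then $\mathcal W\ge\kappa\beta^2/100\ge B/400$.

Otherwise, note that $\psi$ is continuous and $\psi(0+)=0$. So either some admissible $k$ has $\psi(k)=\beta$, and we take it, or $\psi(1)<\beta$, and we take $k=1$. In both situations $\mathcal W\ge\psi(k)^2/(100k)$.

- If $k\ge1/D$, Eq. 14 gives $\mathcal W\ge10^{-4}P^2$. By Eq. 13, $B\le QR\le3321\alpha^2DG^2\le10^5P^2$.
- If $k<1/D$, then $\psi(k)=\beta$, and Eq. 14 gives $\mathcal W\ge\beta P\sqrt D/1000\ge\alpha\beta DG/5000$. Since $R\le2\beta$, we have $B\le162\alpha\beta DG$.

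Either way, $\mathcal W\ge10^{-9}B$. ∎

**Realization by a training problem.** We may assume $\eta=L=\lambda=1$ and $t_s=0$. Indeed, multiplying the Jacobians by $\sqrt\lambda$ and the losses by $L$, with learning rate $\eta$, speeds up the function-space flow by $\eta L\lambda$ and divides $w$ by $\sqrt\lambda$.

*Step 1: scalar curvatures.* Take the schedule of Lemma 2, and put $a_1=v_1/2$ and $a_2=v_2/2$. Then $a_1a_1^\top+a_2a_2^\top\preceq I$, so there are $a_3,a_4,a_5\in\mathbb R^3$ with $\sum_{j=1}^5a_ja_j^\top=I$. In particular $\|a_j\|\le1$. The schedule can be written as

$$H(t)=\sum_{j=1}^5h_j(t)\,a_ja_j^\top,\qquad h_j(t)\in[-r,1].$$

Approximate the $h_j$ in $L^1$ by continuous functions with values in $[-r,1]$, and keep the same notation. The solution of Eq. 11 depends continuously on $H\in L^1$. We may therefore assume $\|\xi(\tau)\|\le2.1\beta$ and $\mathcal W\ge10^{-10}B$.

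*Step 2: data and losses.* Take ten distinct inputs $x_j^\pm$, $1\le j\le5$, with Jacobians

$$J_{x_j^\pm}=\big(1,\ \pm\sqrt5\,a_j^\top M^{1/2}\big)\in\mathbb R^{1\times4}.$$

Then $\mathbb E_x[J_x^\top J_x]=\operatorname{diag}(1,1,k,0)$, which is consistent with $\lambda=1$ and with $\kappa$.

Let $\bar h:=\frac15\sum_jh_j$ and

$$S(t):=\int_0^t\exp\Big(-\int_0^{t'}\bar h\Big)dt'.$$

This function is strictly increasing. Give both points $x_j^\pm$ the label $j$ and the loss $\ell_j$ determined by

$$\ell_j(0)=0,\qquad\ell_j'(0)=-1,\qquad\ell_j''(S(t))=h_j(t),$$

with $\ell_j''$ extended by constants outside $[0,S(\tau)]$. These losses are $C^2$ and satisfy A2.

We have $\dot S=-\frac15\sum_j\ell_j'(S)$, since both sides equal $1$ at $t=0$ and have derivative $-\bar h\dot S$. The contributions of $x_j^+$ and $x_j^-$ to the last three parameters cancel. Hence the flow started at $f_0=0$ is $f_t(x_j^\pm)=S(t)$.

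*Step 3: a small perturbation.* Set $\Delta f(x_j^\pm)=\pm\epsilon\sqrt5\,\langle a_j,\xi(0)\rangle$. Each $\ell_j'$ is $C^1$, so the parameter difference $w_t$ is differentiable in $\epsilon$. Let $(\omega_0,\omega)\in\mathbb R\times\mathbb R^3$ be its derivative at $\epsilon=0$. It starts at zero and solves

$$\dot\omega_0=-\bar h\,\omega_0,\qquad\dot\omega=-M^{1/2}H(t)\big(\xi(0)+M^{1/2}\omega\big).$$

Thus $\omega_0=0$, the vector $\omega$ lies in the range of $M$, and $\xi(0)+M^{1/2}\omega(t)=\xi(t)$. As $\epsilon\to0$, it follows that

$$\|w\|^2=\epsilon^2\mathcal W+o(\epsilon^2),\qquad(\hat f_T-f_T)(x_j^\pm)=\pm\epsilon\sqrt5\,\langle a_j,\xi(\tau)\rangle+o(\epsilon).$$

*Step 4: rescaling.* Put $\rho:=1/(5\epsilon)$. Replace $\ell_j$ by $\rho^2\ell_j(\cdot/\rho)$ and $\Delta f$ by $\rho\Delta f$. This preserves A2 and multiplies both trajectories by $\rho$. The perturbation is now at most $\alpha/\sqrt5$. For small $\epsilon$, the final difference on $X$ is at most $2.1\beta/\sqrt5+o(1)<\beta$, and

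$$\|w\|^2=\mathcal W/25+o(1)\ge10^{-12}B.$$

So A3 and A4 hold, and $\|w\|\ge10^{-6}C_*$.

*Step 5: the test point.* Return to general $\eta,L,\lambda$. Fix $x\in X$ and a new input $z$. Set $\Delta f(z)=\Delta f(x)$ and $J_z=J_x+\nu w^\top/\|w\|$. By Eq. 3,

$$(\hat f_T-f_T)(z)=(\hat f_T-f_T)(x)+\nu\|w\|.$$

Choose the sign of $\nu$ so that the two terms do not cancel. The distance $\min_{x'\in X}\|J_z-J_{x'}\|_{\mathrm F}$ is continuous in $\nu$, is at most $|\nu|$, and tends to infinity with $|\nu|$. So it equals $\delta$ for some $|\nu|\ge\delta$, and the fluctuation at $z$ is then at least $\delta\|w\|$.

Set the Jacobian and the perturbation to zero at all other inputs. Then A1 holds, because the trajectories are continuous on a compact time interval. ∎

### A.4 Proof of Proposition 1

By Eq. 3, for parts (a) and (b) it suffices to bound $\|w\|$.

**(a)** Here $0\preceq H_t\preceq I$. Completing the square gives

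$$\dot W=-2\langle u-u_0,Hu\rangle=-2\big\langle u-\tfrac{u_0}2,H(u-\tfrac{u_0}2)\big\rangle+\tfrac12\langle u_0,Hu_0\rangle\le\tfrac{\alpha^2}2.$$

By Eq. 8, $\|w\|^2\le\alpha^2\eta L\Delta T/2$.

**(b)** At softmax probabilities $p$, the Hessian of the cross-entropy is

$$\operatorname{diag}(p)-pp^\top=\sum_{i<j}p_ip_j(e_i-e_j)(e_i-e_j)^\top.$$

So every averaged Hessian is a nonnegative combination of matrices $ee^\top$, where $e$ ranges over the unit vectors $(e_i-e_j)/\sqrt2$. For $o=1$ the same holds with $e=1$.

Index the pairs $(x,e)$ by $j$, and put $a_j:=J_x^\top e$ and $\delta_j:=e^\top\Delta f(x)$. The parameter difference then satisfies

$$\dot w_t=-\sum_jd_j(t)\,a_j\big(\langle a_j,w_t\rangle+\delta_j\big),\qquad w_0=0,\quad d_j(t)\ge0,\quad|\delta_j|\le\alpha.$$

We may assume that some $a_j$ is nonzero. Let $\mathcal F$ be the finite family of subspaces spanned by subsets of the $a_j$, including $\{0\}$. Let $n$ be their largest dimension and $\bar a:=\max_j\|a_j\|$. Let $\sigma$ be the least nonzero distance from any $a_j$ to any $F\in\mathcal F$. Define

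$$\rho_0=0,\qquad\rho_{i+1}^2=\rho_i^2+\Big(\frac{\bar a\rho_i+\alpha}\sigma\Big)^2,\qquad U(w):=\max_{F\in\mathcal F}\big\{\|\Pi_{F^\perp}w\|^2+\rho_{\dim F}^2\big\},$$

where $\Pi$ denotes orthogonal projection.

Suppose that $F$, of dimension $i$, attains the maximum at $w$. Comparison with the subspace $\{0\}$ gives $\|\Pi_Fw\|\le\rho_i$. For $a_j\notin F$, put $a_j^\perp:=\Pi_{F^\perp}a_j$. Comparison with $F+\mathbb Ra_j$ gives

$$\langle a_j^\perp,w\rangle^2/\|a_j^\perp\|^2\ge\rho_{i+1}^2-\rho_i^2.$$

Since $\|a_j^\perp\|\ge\sigma$, it follows that

$$|\langle a_j^\perp,w\rangle|\ge\bar a\rho_i+\alpha\ge|\langle\Pi_Fa_j,w\rangle+\delta_j|.$$

Hence $\langle a_j^\perp,w\rangle(\langle a_j,w\rangle+\delta_j)\ge0$. Whenever $F$ attains the maximum at $w_t$, we therefore have

$$\frac d{dt}\|\Pi_{F^\perp}w_t\|^2=-2\sum_{a_j\notin F}d_j(t)\,\langle a_j^\perp,w_t\rangle\big(\langle a_j,w_t\rangle+\delta_j\big)\le0.$$

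The right derivative of a maximum of finitely many $C^1$ functions is the largest derivative among those attaining it. So $U(w_t)$ is nonincreasing, and $\|w_t\|^2\le U(w_t)\le U(0)=\rho_n^2$.

Finally, $\rho_{i+1}\le(1+\bar a/\sigma)\rho_i+\alpha/\sigma$. This gives $\|w_t\|\le\alpha\chi$ with

$$\chi=\frac{(1+\bar a/\sigma)^n-1}{\bar a}.$$

**(c)** Take $\eta=1$, $t_s=0$, one training point with $J_x=(1,0)^\top$, $f_0(x)=(0,0)$ and $\Delta f(x)=(0,\alpha)$. Let

$$\ell(y_1,y_2)=\sqrt{1+y_1^2+y_2^2}-y_1.$$

This loss is convex and satisfies A2 with $L=1$. In both runs $y_2$ is constant and

$$\dot y_1=1-\frac{y_1}{\sqrt{1+y_1^2+y_2^2}}>0.$$

Thus $y_1\to\infty$ and $\frac d{dt}y_1^3\to\frac32(1+y_2^2)$. Comparing $y_2=\alpha$ with $y_2=0$,

$$\|\hat f_T(x)-f_T(x)\|\sim\big((1+\alpha^2)^{1/3}-1\big)(3T/2)^{1/3}\to\infty.\qquad∎$$
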